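# A Quasi-Polynomial (2+ε)-Approximation Algorithm for Correlation Clustering on Graphs of Bounded Mim-Width and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation Clustering asks for a partition of a graph with ⟨+⟩ and ⟨−⟩ edges that disagrees with as few labels as possible. It has constant-factor approximations on complete graphs and, under the Unique Games Conjecture, none on general graphs. Zhou, Zhang and Guo obtained a constant factor when few vertices cover all missing edges, and asked which other parameters have this effect.

We give one parameter, and one ratio, for a much wider range of graphs. Given a decomposition of Omim-width $k$, our deterministic algorithm returns a $(2+\varepsilon)$-approximation in $n^{O(k^2\varepsilon^{-2}\log^6 n)}$ time, for every labeling of the edges. Omim-width is bounded whenever mim-width, clique-width, the independence number or the vertex-deletion distance to a cluster graph is bounded. It is at most 1 on cocomparability graphs, which include interval and permutation graphs.

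We also show that this is the most general parameter of its kind. Every width defined by homogeneous patterns across cuts either bounds Omim-width, or has instances of width at most 4 that are as hard to approximate as general instances, up to a factor of 2.

**Keywords:** Clustering with partial information · Incomplete graphs · Width parameters · Quasi-polynomial approximation.

## 1 Introduction

Correlation Clustering, introduced by Bansal, Blum and Chawla [3], groups items on the basis of pairwise judgments. The input is a graph in which a ⟨+⟩ edge says that its ends are similar and a ⟨−⟩ edge says that they are not. We seek a partition, into any number of clusters, that contradicts as few edges as possible.

On complete graphs, a long line of work has reduced the approximation ratio to $1.485+\varepsilon$ [6]. Recent preprints give $1.3865+\varepsilon$ [15] and a ratio slightly below $4/3$ [2].

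When pairs may be unlabeled, the problem is equivalent to Minimum Multicut and has an $O(\log n)$-approximation [7, 12]. Every constant factor is NP-hard under the Unique Games Conjecture [8], of which a proof was recently announced [19]. Constant factors are known for a few classes of incomplete graphs, notably complete multipartite graphs [9] and graphs excluding a minor [12]. When edges are deleted from a complete graph at a constant random rate, Rao et al. [21] obtain $O(\log\log n)$, provided that the original optimum is polylogarithmic or the deleted labels are known.

Zhou, Zhang and Guo [23] proposed to measure the distance of an instance from the approximable case. If deleting $\tau$ vertices leaves a complete graph, they obtain the ratio $76057.3$ in $2^{O(\tau^3)}\mathrm{poly}(n)$ time. They asked for a better ratio and for other parameters, such as the vertex-deletion distance to a cluster graph. Behind both questions lies a general one: which structure of the labeled pairs permits a constant factor, whatever the labels are?

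**Our contributions.** We show that it suffices to have a decomposition whose cuts contain no large matching of a certain kind. The resulting parameter, Omim-width, is defined in Section 2. It is at most the mim-width and at most the independence number.

- Given a decomposition of width $k$, we compute a $(2+\varepsilon)$-approximation in $n^{O(k^2\varepsilon^{-2}\log^6 n)}$ time (Theorem 1). The ratio does not depend on $k$, and the time is quasi-polynomial even for polylogarithmic $k$. In contrast, the standard linear program has integrality gap $\Omega(\log k)$ already on graphs with $k$ vertices [7, 12].
- The decomposition can be computed for cocomparability graphs, circular-arc graphs, graphs of small clique-width or independence number, and both parameters of [23] (Corollary 1). To our knowledge, no constant factor had been published even for interval graphs.
- Among all widths defined by homogeneous patterns across cuts, those that permit a constant factor are exactly those that bound Omim-width, unless the general problem is itself constant-factor approximable in quasi-polynomial time (Theorem 2).

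Our running time is not fixed-parameter tractable. On the special case treated in [23], it is therefore incomparable with theirs.

The algorithm repeatedly inserts a single cluster. This local search and its factor 2 are due to Cohen-Addad et al. [11]. García-Soriano and Schohn [15] solve the search for one cluster, with arbitrary vertex prices, on complete graphs. Our main step solves it on incomplete graphs, by showing that all edges across a cut of small width can be replaced by vertex prices from a short list. The error is a small fraction of the *cost* of the unknown cluster, which may be far smaller than the number of edges across the cut.

That step uses three known ideas. Exhaustive sampling comes from Arora, Karger and Karpinski [1]. Charging wrong guesses to the cost of the solution follows Karpinski and Schudy [17]. Sampling a solution to expose the vertices with many neighbors in it is used for independent sets by Chudnovsky et al. [10].

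## 2 Preliminaries

Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices in which every edge is positive or negative. The words *adjacent* and *neighbor* refer to edges of either label. A *mistake* of a clustering is a positive edge between two clusters or a negative edge inside one. We write $m(\mathcal C)$ for the number of mistakes of $\mathcal C$, and OPT for an optimal clustering. For a function $f$ on vertices, $f(X)=\sum_{v\in X}f(v)$.

For $S\subseteq U\subseteq V$, the *cost* $c_U(S)$ is the number of positive edges between $S$ and $U\setminus S$ plus the number of negative edges inside $S$. We write $c$ for $c_V$.

A *cut* of $U$ is a partition $(A,B)$ of $U$. A *cross neighbor* of a vertex is a neighbor on the other side.

**Definition 1.** Edges $u_1v_1,\dots,u_rv_r$ form a *half-independent matching* across a cut if

- the $u_i$ are distinct vertices on one side and the $v_i$ lie on the other side, and
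- $u_i$ is adjacent to neither $u_j$ nor $v_j$ whenever $i\ne j$.

The *width* of the cut is the largest such $r$. A *decomposition* of $G$ is a tree of maximum degree at most 3 whose leaves are the vertices of $G$. Each tree edge defines a cut of $V$, and the width of the decomposition is the largest width of these cuts. The *Omim-width* of $G$ is the least width of a decomposition.

The definition ignores the labels. Allowing edges among the $u_i$ gives mim-width [22]. Forbidding edges among the $v_i$ as well gives sim-width [18]. Half-independent matchings were used by Bergougnoux, Korhonen and Razgon [5], who take the smaller of the values for the two sides. As far as we know, the variant with the larger value and its name first appear in [13].

Throughout Section 3 we are given a decomposition of width at most $k$, where $k\ge1$. Exhaustive search determines its width in $n^{O(k)}$ time. For every $U\subseteq V$ with $|U|\ge2$, some tree edge splits $U$ into two parts of size at most $2|U|/3$. We call the first such split *the cut of $U$*. It has width at most $k$. Splitting recursively from $V$ reaches single vertices within $D=\lceil\log_{3/2}n\rceil$ levels.

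We use the following standard sampling bound.

**Lemma 1.** *Let $Y$ be a finite set with positive weights $\pi$, let $\Pi\ge\pi(Y)$, let $\delta\in(0,1]$, and put $t=\lceil2\delta^{-2}\ln(8n)\rceil$. Consider at most $2n$ functions $a_j:Y\to\mathbb R$ and numbers $b_j\ge0$ with $|a_j(v)|\le b_j\pi(v)$ for all $v\in Y$. Then there is a multiset $R$ of at most $t$ elements of $Y$ such that, for all $j$,*

$$\Big|\,a_j(Y)-\frac{\Pi}{t}\sum_{v\in R}\frac{a_j(v)}{\pi(v)}\,\Big|\le\delta\, b_j\,\Pi .$$

*Proof.* The claim is trivial if $Y$ is empty. Otherwise make $t$ independent draws. Each returns $v$ with probability $\pi(v)/\Pi$, and nothing with the remaining probability. Give a draw the value $\Pi a_j(v)/\pi(v)$, or 0 if it returns nothing. This value has mean $a_j(Y)$ and absolute value at most $b_j\Pi$. By Hoeffding's inequality, the bound fails for a given $j$ with probability at most $2e^{-t\delta^2/2}\le1/(4n)$. A union bound finishes the proof. ∎

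## 3 A Quasi-Polynomial (2+ε)-Approximation Algorithm

We first reduce the problem to minimizing $c(S)$ plus a sum of vertex prices. We solve this problem recursively along the decomposition. To work on one side of a cut, we must know how the unknown set $S$ on the other side affects each vertex.

Sampling $S$ does not reveal this directly. If two cliques are joined by a matching, each vertex has one cross neighbor, which a small sample almost always misses. However, that neighbor is adjacent to all of $S$ in its own clique. The labels of these edges suggest whether it belongs to $S$, and if the suggestion is wrong, then $S$ pays for many of them. We show that every cut of small width can be handled by combining such guesses with samples.

### 3.1 Improve the Clustering by One Cluster

Let $\varepsilon\in(0,1]$ be rational. In Section 3.4 we construct a procedure `find_cluster`$(V,q)$. For any prices $q:V\to\mathbb Q$, it returns a set $T$ with

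$$c(T)+q(T)\le(1+\varepsilon/2)\,c(S)+q(S)\qquad\text{for all }S\subseteq V. \tag{1}$$

**Algorithm `CC`**: clustering a graph of small width

Input: a labeled graph $G$, a decomposition of $G$, and $\varepsilon$.

Output: a clustering of $G$.

1. Let $\mathcal C$ consist of singletons.
2. For every vertex $v$, let $p(v)$ be half the number of mistakes of $\mathcal C$ incident to $v$.
3. Compute $T=$ `find_cluster`$(V,-p)$.
4. If $c(T)<p(T)$, remove the vertices of $T$ from their clusters, add $T$ as a new cluster, and go to Step 2. Otherwise return $\mathcal C$.

**Lemma 2.** *Given (1), Algorithm `CC` makes at most $|E|+1$ calls and returns a clustering with at most $(2+\varepsilon)\,m(\mathrm{OPT})$ mistakes.*

*Proof.* Inserting $T$ affects only edges with an end in $T$. At least $p(T)$ of them are mistakes before the insertion, and exactly $c(T)$ are mistakes afterwards. Hence each insertion decreases $m(\mathcal C)$, which bounds the number of calls.

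When the algorithm stops, $c(T)-p(T)\ge0$. By (1), $p(S)\le(1+\varepsilon/2)c(S)$ for every $S$. Sum this over the clusters $S$ of OPT. The left sides add up to $p(V)=m(\mathcal C)$. The costs $c(S)$ count each mistake of OPT at most twice and count no other edge. ∎

### 3.2 Guess the Vertices Attached to the Cluster

In this and the next subsection, fix $U\subseteq V$ and a cut $(A,B)$ of $U$ of width at most $k$. Put

$$\beta=\frac1{20k},\qquad \ell=\lfloor\log_2n\rfloor+1,\qquad \kappa=\frac{4\ell}{\beta}=80k\ell .$$

Let $X\subseteq U$ be nonempty. A vertex of $U$ is *$X$-light* if it has fewer than $\beta|X|$ neighbors in $X$. A vertex of $X$ is *loose in $X$* if it is $X$-light and has an $X$-light cross neighbor. The next lemma is the only place where the analysis uses the width.

**Lemma 3.** *Fewer than $|X|/2$ vertices are loose in $X$.*

*Proof.* Suppose otherwise. For each loose vertex $u$, choose an $X$-light cross neighbor $v(u)$. Since $v(u)$ has the neighbor $u$ in $X$, we have $\beta|X|>1$.

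Build an auxiliary graph on the loose vertices by joining each $u$ to every other loose vertex that is adjacent to $u$ or to $v(u)$. Each $u$ creates fewer than $2\beta|X|$ edges, so the average degree is less than $4\beta|X|$. By Turán's theorem, the auxiliary graph has an independent set of size at least

$$\frac{|X|/2}{4\beta|X|+1}>\frac1{10\beta}=2k .$$

More than $k$ of its vertices $u$ lie on the same side of the cut. Their edges $u\,v(u)$ form a half-independent matching, a contradiction. ∎

A *profile* assigns to every $v\in U$ a *guess* $g(v)\in\{0,1\}$ and a *level* $\lambda(v)\ge0$. The guess predicts whether $v$ belongs to the unknown set, and the level measures the evidence for it. A profile determines the weights

$$\omega(u)=\max\Big\{\frac1{\max\{\lambda(u),\lambda(v)\}}\ :\ v\text{ is a cross neighbor of }u\Big\}.$$

Here $1/0=\infty$, and $\omega(u)=0$ if $u$ has no cross neighbor. Thus $\omega(u)$ is small when every edge from $u$ across the cut has an end of high level.

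For $S\subseteq U$, let $Z=\{v\in U: g(v)\ne\mathbf 1_S(v)\}$ be the set of wrongly guessed vertices. The profile *fits* $S$ if

$$\lambda(Z)\le2c_U(S)\qquad\text{and}\qquad\omega(S)\le\kappa. \tag{2}$$

**Lemma 4.** *In $n^{O(k^2\log^2n)}$ time we can compute a list of profiles such that every $S\subseteq U$ is fitted by one of them.*

*Proof.* Fix $S$. Put $X_0=S$, and while $X_i$ is nonempty, let $X_{i+1}$ be the set of vertices that are loose in $X_i$. By Lemma 3, at most $\ell$ of these nested sets are nonempty.

Apply Lemma 1 to each nonempty $X_i$, with unit weights, $\Pi=|X_i|$ and $\delta=\beta/8$. As functions, take the indicators of the positive and the negative neighborhood of each vertex of $U$. We obtain a sample of $O(k^2\log n)$ vertices. Together with $|X_i|$, it estimates the numbers of positive and of negative neighbors of each vertex in $X_i$, with error at most $\beta|X_i|/8$.

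For $v\in U$, let $i$ be the first index at which one of its two estimates is at least $3\beta|X_i|/8$. Set $\lambda(v)=\beta|X_i|/4$. Set $g(v)=1$ if the positive estimate reaches this threshold, and $g(v)=0$ otherwise. If there is no such index, set $\lambda(v)=g(v)=0$.

This profile depends only on the sizes $|X_i|$ and the samples. Trying all possibilities for them takes the stated time. It remains to check (2).

Let $v\in Z$. If $g(v)=1$, then $v\notin S$ and $v$ has at least $\lambda(v)$ positive neighbors in $S$. If $g(v)=0$, then $v\in S$ and $v$ has at least $\lambda(v)$ negative neighbors in $S$. In both cases, $c_U(S)$ counts at least $\lambda(v)$ edges at $v$. Each edge has two ends, so $\lambda(Z)\le2c_U(S)$.

A vertex that is not $X_i$-light has at least $\beta|X_i|/2$ neighbors of one label in $X_i$. It reaches the threshold at index $i$ or earlier, so its level is at least $\beta|X_i|/4$. Now let $u\in X_i\setminus X_{i+1}$ and let $v$ be a cross neighbor of $u$. Since $u$ is not loose in $X_i$, one of $u,v$ is not $X_i$-light. Hence $\omega(u)\le4/(\beta|X_i|)$. Each set $X_i\setminus X_{i+1}$ therefore contributes at most $4/\beta$ to $\omega(S)$, and $\omega(S)\le\kappa$. ∎

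### 3.3 Replace the Cut by Vertex Prices

Put $M_{uv}=-2$ if $uv$ is a positive edge, $M_{uv}=1$ if it is a negative edge, and $M_{uv}=0$ otherwise. Let $s(v)$ be the number of positive cross neighbors of $v$. Checking each edge shows that, for $P\subseteq A$ and $Q\subseteq B$,

$$c_U(P\cup Q)=c_A(P)+c_B(Q)+s(P)+s(Q)+\sum_{u\in P}\sum_{v\in Q}M_{uv}. \tag{3}$$

Write $S_A=S\cap A$ and $S_B=S\cap B$. If $S_B$ were known, the last term would give each $u\in A$ the price

$$h(u)=\sum_{v\in S_B}M_{uv}.$$

We need not approximate $h$ at every vertex. A price that is too low on $S_A$, or too high outside $S_A$, only makes $S_A$ more attractive. So we estimate $h$ and then shift each estimate in the direction of the guess.

**Algorithm `list_prices`**: replacing a cut by prices

Input: a cut $(A,B)$ of $U$ of width at most $k$, and a rational $\eta\in(0,1]$.

Output: a list of functions $L:A\to\mathbb Q$.

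1. Put $\delta=\eta/(16\kappa)$ and $t=\lceil2\delta^{-2}\ln(8n)\rceil$.
2. Perform Steps 3 and 4 for every choice of
   - a profile from Lemma 4,
   - an integer $\gamma\in[0,n^2]$,
   - a multiset $R_1$ of at most $t$ vertices $v\in B$ with $0<\omega(v)<\infty$, and
   - a multiset $R_2$ of at most $t$ vertices $v\in B$ with $\lambda(v)>0$.
3. For each $u\in A$ with $\omega(u)<\infty$, put $e_1(u)=2\delta\kappa\lambda(u)$, $e_2(u)=4\delta\gamma\,\omega(u)$, and

$$\hat h(u)=\frac{\kappa}{t}\sum_{\substack{v\in R_1\\ \lambda(v)\le\lambda(u)}}\frac{M_{uv}}{\omega(v)}\;+\sum_{\substack{v\in B\\ \lambda(v)>\lambda(u)}}M_{uv}\,g(v)\;+\;\frac{2\gamma}{t}\sum_{\substack{v\in R_2\\ \lambda(v)>\lambda(u)}}\frac{M_{uv}(1-2g(v))}{\lambda(v)} .$$

4. Add to the list the function

$$L(u)=\begin{cases}\hat h(u)+(1-2g(u))\,e_1(u)+e_2(u)&\text{if }\omega(u)<\infty,\\ n&\text{if }\omega(u)=\infty.\end{cases}$$

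**Lemma 5.** *Algorithm `list_prices` runs in $n^{O(k^2\eta^{-2}\log^3n)}$ time. For every $S\subseteq U$, the list contains a function $L$ such that*

$$h(T)-h(S_A)\le L(T)-L(S_A)+\eta\,c_U(S)\qquad\text{for all }T\subseteq A. \tag{4}$$

*Proof.* The running time follows from $t=O(k^2\eta^{-2}\log^3n)$ and Lemma 4.

Fix $S$, choose a profile that fits it, and take $\gamma=c_U(S)$. By (2), $\omega$ is finite on $S$. Let $u\in A$ have $\omega(u)<\infty$. The difference $\mathbf 1_S(v)-g(v)$ equals $1-2g(v)$ on $Z$ and 0 elsewhere. Therefore

$$h(u)=\sum_{\substack{v\in S_B\\ \lambda(v)\le\lambda(u)}}M_{uv}\;+\sum_{\substack{v\in B\\ \lambda(v)>\lambda(u)}}M_{uv}\,g(v)\;+\sum_{\substack{v\in Z\cap B\\ \lambda(v)>\lambda(u)}}M_{uv}(1-2g(v)). \tag{5}$$

The middle sum appears unchanged in $\hat h(u)$. We choose $R_1$ and $R_2$ to estimate the other two sums, for all such $u$ at once.

*The first sum.* For a nonzero term, $u$ is a cross neighbor of $v$ and $\lambda(v)\le\lambda(u)$. Hence $\omega(v)\ge1/\lambda(u)$. Since $\omega(v)$ is finite, this gives $\lambda(u)>0$ and

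$$|M_{uv}|\le2\lambda(u)\,\omega(v).$$

Apply Lemma 1 to $\{v\in S_B:\omega(v)>0\}$, with $\pi=\omega$, $\Pi=\kappa$ and $b_u=2\lambda(u)$. This is allowed by the second part of (2). We obtain $R_1$ for which the first term of $\hat h(u)$ has error at most $e_1(u)$.

*The last sum.* For a nonzero term, $v$ is a cross neighbor of $u$ and $\lambda(v)>\lambda(u)$. Hence $\omega(u)\ge1/\lambda(v)$, and

$$|M_{uv}(1-2g(v))|\le2\omega(u)\,\lambda(v).$$

Apply Lemma 1 to $\{v\in Z\cap B:\lambda(v)>0\}$, with $\pi=\lambda$, $\Pi=2\gamma$ and $b_u=2\omega(u)$. This is allowed by the first part of (2). We obtain $R_2$ for which the last term of $\hat h(u)$ has error at most $e_2(u)$.

With these choices, $|\hat h(u)-h(u)|\le e_1(u)+e_2(u)$ whenever $\omega(u)<\infty$. For these vertices the definition of $L$ gives

$$\begin{aligned}h(u)-L(u)&\le2g(u)\,e_1(u)&&\text{if }u\notin S,\\ L(u)-h(u)&\le2(1-g(u))\,e_1(u)+2e_2(u)&&\text{if }u\in S.\end{aligned}$$

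In both lines, the term with $e_1(u)$ vanishes unless $u\in Z$. If $\omega(u)=\infty$, then $u\notin S$ and $h(u)\le n=L(u)$. Consequently, for every $T\subseteq A$,

$$\begin{aligned}\sum_{u\in T\setminus S_A}\big(h(u)-L(u)\big)+\sum_{u\in S_A\setminus T}\big(L(u)-h(u)\big)&\le4\delta\kappa\,\lambda(Z)+8\delta\gamma\,\omega(S)\\&\le16\delta\kappa\gamma=\eta\,c_U(S),\end{aligned}$$

where the second inequality uses (2). This is (4). ∎

### 3.4 Find the Cluster Recursively

Put $\eta=\varepsilon/(2D)$. We solve side $A$ with prices from the list. We then solve side $B$ with the exact prices induced by the answer on $A$.

**Algorithm `find_cluster`**: finding one cluster under vertex prices

Input: a nonempty set $U\subseteq V$ and prices $q:U\to\mathbb Q$.

Output: a subset of $U$.

1. If $U=\{v\}$, return $\{v\}$ if $q(v)<0$, and $\emptyset$ otherwise.
2. Let $(A,B)$ be the cut of $U$, and let $s$ be as in (3). For each $L$ in `list_prices`$(A,B,\eta)$:
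   - compute $T_A=$ `find_cluster`$(A,\ q+s+L)$;
   - put $h'(v)=\sum_{u\in T_A}M_{uv}$ for $v\in B$;
   - compute $T_B=$ `find_cluster`$(B,\ q+s+h')$.
3. Among the sets $T=T_A\cup T_B$ obtained, return one that minimizes $c_U(T)+q(T)$.

**Lemma 6.** *Suppose that $U$ is split into single vertices within $d$ levels. For all prices $q$ and all $S\subseteq U$, the set $T$ returned by `find_cluster`$(U,q)$ satisfies*

$$c_U(T)+q(T)\le c_U(S)+q(S)+\eta d\,c_U(S).$$

*Proof.* We use induction on $|U|$. On a single vertex, $c_U$ vanishes and Step 1 is exact.

Otherwise put $F(T)=c_U(T)+q(T)$, and consider the iteration that uses the function $L$ given by Lemma 5 for $S$. Define $F_A(P)=c_A(P)+q(P)+s(P)$ for $P\subseteq A$. Using (3), then (4), and then the induction hypothesis for $A$, we get

$$\begin{aligned}F(T_A\cup S_B)-F(S)&=F_A(T_A)+h(T_A)-F_A(S_A)-h(S_A)\\&\le F_A(T_A)+L(T_A)-F_A(S_A)-L(S_A)+\eta\,c_U(S)\\&\le\eta(d-1)\,c_A(S_A)+\eta\,c_U(S).\end{aligned}$$

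By (3), the function $Q\mapsto F(T_A\cup Q)$ differs by a constant from $c_B(Q)+(q+s+h')(Q)$. The induction hypothesis for $B$ therefore gives

$$F(T_A\cup T_B)-F(T_A\cup S_B)\le\eta(d-1)\,c_B(S_B).$$

Add the two bounds and use $c_A(S_A)+c_B(S_B)\le c_U(S)$. Step 3 returns a set at least as good as $T_A\cup T_B$. ∎

The main theorem follows.

**Theorem 1.** *Given a labeled graph on $n$ vertices, a decomposition of width at most $k$, and $\varepsilon\in(0,1]$, Algorithm `CC` deterministically computes a $(2+\varepsilon)$-approximation for Correlation Clustering in $n^{O(k^2\varepsilon^{-2}\log^6n)}$ time.*

*Proof.* Lemma 6 with $U=V$ and $d=D$ gives (1), so Lemma 2 gives the ratio.

By Lemma 5 and the choice of $\eta$, the size of each list and the time to compute it are at most $N=n^{O(k^2\varepsilon^{-2}\log^5n)}$. Each call of `find_cluster` makes at most $2N$ recursive calls, and the depth is at most $D=O(\log n)$. Thus all $|E|+1$ calls from `CC`, including their rational arithmetic, take $N^{O(D)}$ time. ∎

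## 4 The Scope of the Parameter

### 4.1 Compute Decompositions for Graph Classes

**Corollary 1.** *For every fixed $\varepsilon>0$, Correlation Clustering has a quasi-polynomial-time $(2+\varepsilon)$-approximation on the following graphs, with no decomposition given. Here $r$ may be any fixed power of $\log n$.*

1. *Cocomparability graphs, including interval graphs, permutation graphs and cographs.*
2. *Circular-arc graphs and convex bipartite graphs.*
3. *Graphs of rank-width or clique-width at most $r$.*
4. *Graphs with no induced $K_2+rK_1$, including complete multipartite graphs and graphs of independence number at most $r$.*
5. *Graphs that become a disjoint union of cliques after deleting at most $r$ vertices.*

*Proof.* In each case we compute a decomposition and apply Theorem 1.

(1) Take a linear extension of a transitive orientation of the complement, which can be found in polynomial time [16]. If $x<y<z$ and $xz$ is an edge, then $y$ is adjacent to $x$ or $z$. Suppose that $u_1v_1,u_2v_2$ is a half-independent matching with $u_1<u_2$ in a prefix and $v_1,v_2$ in the remaining suffix. Then $u_1<u_2<v_1$ violates this property. The case of the other side is symmetric. So a caterpillar with the leaves in this order has width at most 1. This is the decomposition used for sim-width in [18].

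(2) For these classes, decompositions of constant mim-width can be computed in polynomial time [4]. Their width in our sense is no larger.

(3) Rank-width is at most clique-width, and a decomposition whose cuts have binary rank at most $3r+1$ can be found in $2^{O(r)}\mathrm{poly}(n)$ time [20]. A half-independent matching gives an identity submatrix of the cut matrix, so the width is at most $3r+1$.

(4) In a half-independent matching of size $r+1$, the vertices $v_1,u_1,\dots,u_{r+1}$ induce $K_2+rK_1$. So every decomposition has width at most $r$.

(5) Repeatedly delete the three vertices of an induced three-vertex path. This deletes at most $3r$ vertices and leaves a disjoint union of cliques, which has a decomposition of width at most 1 by (1). Attach the deleted vertices as new leaves. Each lies in at most one edge of a matching, so the width is at most $3r+1$. ∎

Item 4 also covers random partial information. If each pair is present independently with probability $p$, then the independence number is $O(p^{-1}\log n)$ with high probability. So the corollary applies for $p\ge1/\mathrm{polylog}(n)$, even if an adversary chooses the labels after seeing the graph.

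### 4.2 Compare with Other Widths

Eiben et al. [14] study the widths obtained by excluding bipartite patterns from cuts. We use a version that also records the edges within each side.

A *pattern* consists of two side types, each either "clique" or "independent", and a nonempty set $I\subseteq\{<,=,>\}$. A *copy of order $r$* across a cut consists of distinct vertices $a_1,\dots,a_r$ on either side and $b_1,\dots,b_r$ on the other. The two sets must have the prescribed types, and $a_ib_j$ must be an edge exactly when the relation between $i$ and $j$ belongs to $I$.

For a set $\mathcal P$ of patterns, the *$\mathcal P$-width* of a decomposition is the largest order of a copy of a member of $\mathcal P$ across one of its cuts. Three patterns play a special role.

| Pattern | Side types | $I$ |
|---|---|---|
| induced matching | independent, independent | $\{=\}$ |
| corona | one independent, one clique | $\{=\}$ |
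| divided clique | clique, clique | $\{<,=,>\}$ |

For example, the induced matching alone defines sim-width.

**Theorem 2.** *Let $\mathcal P$ be a set of patterns.*

1. *Suppose that $\mathcal P$ contains the induced matching, and also the corona or the divided clique. Then the width of a decomposition is bounded by a function of its $\mathcal P$-width. Hence a decomposition of bounded $\mathcal P$-width yields a quasi-polynomial-time $(2+\varepsilon)$-approximation.*
2. *Otherwise, a $\rho$-approximation for instances given with a decomposition of $\mathcal P$-width at most 4 yields a $2\rho$-approximation on general graphs, by a polynomial-time reduction.*

*Proof.* (1) Suppose that a cut has a half-independent matching whose size is at least the Ramsey number $R(3r,3r)$. Then $3r$ of the vertices $v_i$ form an independent set or a clique. In the first case we have an induced matching of order $3r$. In the second case we have a corona of order $3r$. Moreover, some cut of the decomposition has at least $r$ vertices of this clique on each side, which gives a divided clique of order $r$. In every case the $\mathcal P$-width is at least $r$.

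(2) Let $G$ be any instance. If it has a clustering without mistakes, then the components of its positive edges form one. So assume $m(\mathrm{OPT})\ge1$.

We use the usual subdivision gadget. Replace an edge $uv$ by a path $u\,w\,v$ through a new vertex $w$, where $uw$ is positive and $wv$ has the label of $uv$. If $uv$ is a mistake, then the path contains a mistake wherever $w$ is placed. If $w$ is placed with $u$, then the path has exactly as many mistakes as $uv$.

*Case 1: $\mathcal P$ does not contain the induced matching.* Replace each edge by one path. This preserves the optimum, and restricting a clustering to $V$ does not increase its mistakes. The new graph has no triangle and no 4-cycle.

A copy of order at least 4 with a clique side contains a triangle. If $I\ne\{=\}$, it contains a 4-cycle on $a_1,a_2,b_3,b_4$ or on $a_3,a_4,b_1,b_2$. So every decomposition has $\mathcal P$-width at most 3.

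*Case 2: $\mathcal P$ contains neither the corona nor the divided clique.* Replace each edge by $n^2$ paths, and then join all pairs of original vertices by negative edges. The new optimum is at most

$$n^2\,m(\mathrm{OPT})+\binom n2\le2n^2\,m(\mathrm{OPT}).$$

A clustering of the new graph has at least $n^2$ times as many mistakes as its restriction has in $G$. Hence a $\rho$-approximation restricts to a $2\rho$-approximation.

The original vertices now form a clique. The new vertices are independent and have degree 2. Consider a copy of order 5 of any pattern. A clique side has only original vertices, and an independent side has at most one.

- If both sides are cliques, the pattern is the divided clique.
- If both sides are independent, at most two vertices cover all edges of the copy. This is impossible, since every copy of order 5 contains four disjoint edges.
- If exactly one side is independent and $I\ne\{=\}$, then two vertices of that side have degree at least 3. One of them is new, which is impossible. So the pattern is the corona.

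Every copy of larger order contains one of order 5. Thus every decomposition has $\mathcal P$-width at most 4. ∎

Assuming the Unique Games Conjecture, the second alternative excludes every constant factor in quasi-polynomial time, unless all of NP can be solved in such time [8, 12]. The graphs in Case 2 are split graphs. So Corollary 1 cannot be extended from interval graphs to all chordal graphs, and Theorem 1 cannot be extended to sim-width.

## 5 Conclusion

A decomposition of small Omim-width gives a $(2+\varepsilon)$-approximation for Correlation Clustering, whatever the labels are. Among widths defined by homogeneous patterns, this is the most general one that permits a constant factor. The classification concerns such widths only: planar graphs have unbounded width and still admit a constant factor [12].

Three questions are not settled here. Can the running time be made polynomial for each fixed width? Can the algorithm dispense with a given decomposition on all graphs of small width? Finally, we do not prove that 2 is the best ratio independent of the width.
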